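# Finite Stuttering in Linear-Time Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Partial-order reduction requires properties that cannot see repeated states. Păun and Chechik gave syntactic rules for certifying such properties in linear-time temporal logic (LTL). Their definition of closure under stuttering repeats one state at a time. It is strictly weaker than the usual stutter invariance, so the theorem of Peled and Wilke does not describe the formulas that satisfy it.*

*We show that these formulas are, up to equivalence, exactly the Boolean combinations of next-free formulas and fairness formulas $\Box\Diamond G$. An equivalent formula that uses "next" only inside fairness formulas can be computed in polynomial time, with quadratically many distinct subformulas. It follows that one further axiom makes the rules of Păun and Chechik complete up to equivalence.*

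*The decomposition, without the size bound, extends from stuttering to every set of rewriting rules on nonempty words, including commutation of independent actions. It can fail for ω-regular properties. In the case of stuttering, we give a decidable criterion for when it holds and determine how many fairness conditions it needs.*

## 1 Introduction

A specification should not depend on how many internal steps a system takes between two observable changes. This was Lamport's reason for leaving the "next" operator $\circ$ out of temporal logic [9], and partial-order reduction relies on it. Properties of events, however, are most easily written with $\circ$. Păun and Chechik [12] addressed this with a calculus of *edges*, whose rules certify that a formula containing $\circ$ is *closed under stuttering*.

Their definition asks that repeating a single state never change the value of the formula. The usual notion, *stutter invariance*, allows infinitely many repetitions at once. The two differ on a property as simple as this one:

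> *Again and again, the magnet stays on for two consecutive states.*

No single repetition affects the formula $\Box\Diamond(mgn\land\circ mgn)$. Yet it is false when the magnet changes at every step, and true once every state of that sequence is doubled.

Peled and Wilke [14] proved that the stutter-invariant LTL formulas are those with a next-free equivalent. We ask the corresponding question for the definition in [12]: *which formulas satisfy it, and what is missing from the rules?* Next-free formulas and formulas $\Box\Diamond G$ are the obvious examples. One might expect more, because the pattern of repetitions at infinity could interact with the beginning of the sequence. For ω-regular properties it does. We prove that in LTL the obvious examples generate everything.

Section 2 fixes notation. Section 3 proves the main theorem, a translation into a normal form. Section 4 draws its consequences for the edge calculus. Section 5 treats other rewriting rules and ω-regular properties. Section 6 compares the results with earlier work, and Section 7 concludes.

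## 2 Background

A *state* assigns truth values to a finite set of variables. *Words* are finite strings of states and *sequences* are infinite ones. The suffix of a sequence $s=s_0s_1\cdots$ that starts at position $i$ is written $s^i$.

Formulas are built from *atoms* (variables and $\top$) with $\lnot$, $\land$, $\circ$ and $\mathcal U$. As usual, $\Diamond A=\top\,\mathcal U A$ and $\Box A=\lnot\Diamond\lnot A$. The truth value of $F$ on $s$ is $s[\![F]\!]$, and $F$ holds *at $i$* if it is true on $s^i$. The edges of [12] are
$$\uparrow A=\lnot A\land\circ A,\qquad \downarrow A=A\land\circ\lnot A,\qquad \updownarrow A=\ \uparrow A\ \lor\downarrow A.$$
The *size* of a formula is its number of distinct subformulas, and formulas are stored with these shared. We identify a formula with its set of models when convenient. Boolean combinations are always finite.

**Definition 1** ([12]). A set $L$ of sequences is *closed* if $xaz\in L\Leftrightarrow xaaz\in L$ for all words $x$, states $a$ and sequences $z$. We write $\ll F\gg$ when $F$ is closed.

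Call position $i$ of $s$ *kept* if $s_i\ne s_{i+1}$ or $s^i$ is constant. Every sequence has infinitely many kept positions. They are defined by the formula
$$K=ch\lor\Box\lnot ch,\qquad\text{where } ch=\bigvee_p\updownarrow p$$
and $p$ ranges over the variables. Let $\natural s$ be the subsequence of $s$ at its kept positions, and write $s\sim t$ if $\natural s=\natural t$. Note that $s\sim t$ implies $xs\sim xt$.

**Definition 2.** A set of sequences is *invariant* if it is a union of $\sim$-classes. It is a *tail set* if it contains $az$ exactly when it contains $z$. A *fairness formula* is a formula $\Box\Diamond G$, where $G$ is any LTL formula.

Invariant sets and tail sets are closed, and next-free formulas are invariant [9]. Every fairness formula defines a tail set. Conversely, if $G$ defines a tail set, then $G$ is equivalent to $\Box\Diamond G$.

## 3 Closure Under Stuttering and Fairness

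We first explain the idea. Peled and Wilke evaluate $F$ on $\natural s$, which can be done without $\circ$. For a formula that is merely closed this is not allowed, since passing to $\natural s$ may delete infinitely many states. We may still delete the repetitions before position $N$, for any $N$, and see what happens as $N$ grows.

Take $\Diamond(mgn\land\circ mgn)$ on a sequence in which the magnet is switched on infinitely often, each time for two states. The witness moves further away as $N$ grows, but the formula stays true. On $\natural s$ the witness is gone. The limit therefore behaves like a *weak* until, which need not be fulfilled. We will show that nothing else happens: it suffices to evaluate $F$ on $\natural s$, reading each until as strong or weak according to a fairness formula.

To evaluate on $\natural s$ we use a next-free operator from [14, 8]. With $\ell,\ell'$ ranging over literals, let
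$$first(\ell)=\ell\land\bigwedge_{\ell'}\big(\ell'\Rightarrow(\ell'\,\mathcal U\,\lnot\ell)\big),\qquad const=\bigwedge_\ell(\ell\Rightarrow\Box\ell),$$
$$\nabla A=(const\land A)\lor\bigvee_\ell\big(first(\ell)\land(\ell\,\mathcal U(\lnot\ell\land A))\big).$$
The formula $first(\ell)$ says that $\ell$ becomes false at the first change of state. Thus $\nabla A$ evaluates $A$ just after that change, or at the current position if the sequence is constant.

Fix a formula $F$, and use only the variables that occur in it. List its subformulas as $F_1,\dots,F_n=F$, each after its proper subformulas. Given a formula $T_j$ for each until subformula $F_j$, define $Q_j$ as follows, and put $F^*=Q_n$.

| $F_j$ | $Q_j$ |
|---|---|
| atom | $F_j$ |
| $\lnot F_g$ | $\lnot Q_g$ |
| $F_g\land F_h$ | $Q_g\land Q_h$ |
| $\circ F_g$ | $\nabla Q_g$ |
| $F_g\,\mathcal U F_h$ | $(Q_g\,\mathcal U Q_h)\lor(T_j\land\Box Q_g)$ |

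In $F^*$, the operator $\circ$ occurs only inside the $T_j$.

**Theorem 1.** *From any LTL formula $F$ of size $n$, one can compute in polynomial time fairness formulas $T_j$, one for each until subformula, such that $F^*$ has size $O(n^2)$ and*
$$\ll F\gg\quad\text{if and only if}\quad F\text{ is equivalent to }F^*.$$

**Proof.** A fairness formula has the same value on all suffixes of a sequence, and repeating a state does not change that value. With truth values in place of the $T_j$, the formula $F^*$ is next-free. So $F^*$ is closed for every choice of fairness formulas, which gives the "if" direction. It remains to choose the $T_j$.

*Valuations.* A *valuation* is a vector in $\{0,1\}^n$. For a state $a$ and a valuation $v$, define the valuation $u=a\cdot v$ by induction on $j$:

| $F_j$ | $u_j$ |
|---|---|
| atom | its value in $a$ |
| $\lnot F_g$ | $\lnot u_g$ |
| $F_g\land F_h$ | $u_g\land u_h$ |
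| $\circ F_g$ | $v_g$ |
| $F_g\,\mathcal U F_h$ | $u_h\lor(u_g\land v_j)$ |

If $val(z)$ lists the values of $F_1,\dots,F_n$ on $z$, then $val(az)=a\cdot val(z)$. The first $j$ coordinates of $a\cdot v$ depend only on $a$ and the first $j$ coordinates of $v$. If $F_j$ is not an until, the first $j-1$ coordinates of $v$ suffice.

Fix a sequence $s$; the formulas built below do not depend on it. Put $\delta_i(v)=s_i\cdot v$ if $i$ is kept, and $\delta_i(v)=v$ otherwise. Let $q(i)$ list the values of $Q_1,\dots,Q_n$ at $i$. For any fairness formulas $T_j$,
$$q(i)=\delta_i(q(i+1)).\tag{1}$$
To see this, replace each $T_j$ by its value on $s$, which makes the $Q_j$ invariant. If $i$ is not kept, then $s^i\sim s^{i+1}$. If $i$ is kept, then $\nabla$ agrees with $\circ$ at $i$, and both the strong and the weak until satisfy the last line of the table.

Say that a valuation is *attained at $i$* if it equals
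$$\delta_i\delta_{i+1}\cdots\delta_{N-1}(val(s^N))\quad\text{for some }N\ge i.$$
If $v$ is attained at $i+1$, then $\delta_i(v)$ is attained at $i$. A valuation attained at $0$ equals $val(s')$, where $s'$ comes from $s$ by deleting finitely many repeated states. If $F$ is closed, the last coordinate of such a valuation is $s[\![F]\!]$. It therefore suffices to choose the $T_j$ so that $q(0)$ is attained at $0$.

*The induction.* For $j=0,\dots,n$ we choose the $T_l$ with $l\le j$, and construct formulas $W^j_1,\dots,W^j_n$ with the following property.

> $(I_j)$ At every position $i$, the vector of values of $W^j_1,\dots,W^j_n$ is attained at $i$ and agrees with $q(i)$ in its first $j$ coordinates.

These coordinates of $q(i)$ do not depend on later choices. For $j=0$, take $W^0_l=F_l$. For $j\geq1$, write $W_l$ for $W^{j-1}_l$ and $w(i)$ for their vector of values at $i$. We proceed in three steps.

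*Step 1: move back one position.* Define $Y_1,\dots,Y_n$ by the second column of this table. The other two columns are used in Step 3.

| $F_l$ | $Y_l$ | $B_l$ | $S_l$ |
|---|---|---|---|
| atom | $F_l$ | $F_l$ | $\top$ |
| $\lnot F_g$ | $\lnot Y_g$ | $\lnot Z_g$ | $\top$ |
| $F_g\land F_h$ | $Y_g\land Y_h$ | $Z_g\land Z_h$ | $\top$ |
| $\circ F_g$ | $\circ W_g$ | $\circ Z_g$ | $\top$ |
| $F_g\,\mathcal U F_h$ | $Y_h\lor(Y_g\land\circ W_l)$ | $Z_h$ | $Z_h\lor\lnot Z_g$ |

The vector of values of the $Y_l$ at $i$ is $y(i)=s_i\cdot w(i+1)$. By $(I_{j-1})$ and (1), at each kept position $i$ it is attained and agrees with $q(i)$ in the first $j-1$ coordinates.

*Step 2: find positions where coordinate $j$ is also right.* If $F_j$ is an until, set
$$T_j=\Box\Diamond(K\land Y_j).$$
In every case $Q_j$ is now defined. Put $M=K\land(Y_j\Leftrightarrow Q_j)$. We claim that $M$ holds infinitely often.

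If $F_j$ is not an until, coordinate $j$ of $s_i\cdot v$ depends only on $s_i$ and the first $j-1$ coordinates of $v$. So $M$ holds at every kept position.

Now let $F_j=F_g\,\mathcal U F_h$. At a kept position where $Q_h\lor\lnot Q_g$ holds, both $Y_j$ and $Q_j$ have the value of $Q_h$, so $M$ holds. If there are infinitely many such positions, the claim follows.

Otherwise $Q_g\land\lnot Q_h$ holds at all sufficiently late kept positions, and hence, by (1), at all sufficiently late positions. At those positions $Q_j$ has the value of $T_j$. If $T_j$ is true, then $Y_j$ is true at infinitely many kept positions. If $T_j$ is false, then $Y_j$ is false at all sufficiently late kept positions. This proves the claim.

*Step 3: propagate backwards from those positions.* Since $M$ holds infinitely often, the equations
$$z(i)=\begin{cases}y(i)&\text{if }M\text{ holds at }i,\\ \delta_i(z(i+1))&\text{otherwise}\end{cases}$$
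have a unique solution. Where $M$ holds, $z(i)$ is attained and agrees with $q(i)$ in the first $j$ coordinates. Both facts pass from $i+1$ to $i$ under $\delta_i$, so they hold everywhere.

To express $z$ by formulas, define by induction on $l$
$$E_l=M\lor(K\land S_l),\qquad Z_l=\lnot E_l\ \mathcal U\ \Big(E_l\land\big((M\land Y_l)\lor(\lnot M\land B_l)\big)\Big).$$
Suppose that the earlier $Z_g$ express the earlier coordinates of $z$. Where $M$ holds, $z_l(i)$ is the value of $Y_l$. Where $E_l\land\lnot M$ holds, it is the value of $B_l$. At every other position, $z_l(i)=z_l(i+1)$: either $i$ is not kept, or $F_l$ is an until whose left operand is true and whose right operand is false in $z(i)$. Thus $z_l(i)$ is read off at the first position $\ge i$ satisfying $E_l$, exactly as $Z_l$ prescribes. Taking $W^j_l=Z_l$ establishes $(I_j)$.

*Conclusion.* By $(I_n)$, the valuation $q(0)$ is attained at $0$, as required. Each of the $n$ rounds adds $O(n)$ subformulas. There are at most $n$ variables, so the formulas $first(\ell)$ have total size $O(n^2)$ and each use of $\nabla$ adds $O(n)$. The construction is explicit and takes polynomial time. ∎

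## 4 Properties

Splitting on the truth values of the $T_j$ answers our first question.

**Property 1.** *An LTL formula is closed if and only if it is equivalent to a Boolean combination of next-free formulas and fairness formulas. If it has $k$ until subformulas, then $k$ fairness formulas suffice.*

The difference between closure and invariance matters for verification. Consider a system that works in rounds. In each round, one process switches $mgn$ on and then off, another takes one invisible step, and the two then synchronize. Partial-order reduction may schedule the invisible step first in every round. The closed formula $\lnot\Box\Diamond(mgn\land\circ mgn)$ then holds in the reduced system, although it fails in the full one.

The rules of [12] never certify such a formula. They state that variables are closed, that the Boolean connectives, $\Box$, $\Diamond$ and $\mathcal U$ preserve closure, and that so does the template
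$$(\lnot{\uparrow}A\lor\circ B\lor C)\ \mathcal U\ ({\uparrow}D\land\circ E\land H).\tag{2}$$
Their other edge rules are instances of (2) or negations of instances.

**Property 2.** *Every formula certified by the rules of [12] is invariant, so these rules are incomplete for Definition 1, even up to equivalence. After adding the axiom*
$$\ll\Box\Diamond G\gg\quad\text{for every LTL formula }G,$$
*they certify only closed formulas, and they certify an equivalent of every closed formula.*

**Proof.** The next-free connectives preserve invariance. Suppose that the six arguments of (2) are invariant. At a position that is not kept, no invariant formula has an edge, so the left operand is true and the right operand is false. At a kept position, both operands have the same values as at the corresponding position of $\natural s$. Hence (2) has the same value on $s$ and $\natural s$. The rules therefore miss $\Box\Diamond(mgn\land\circ mgn)$ and all its equivalents.

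The new axiom is sound because tail sets are closed. Completeness follows from Theorem 1. ∎

The bound in Property 1 is optimal up to a factor of two.

**Property 3.** *The closed formula*
$$\bigwedge_{j=1}^m\big(p_j\Rightarrow\Box\Diamond(a_j\land\circ a_j)\big)$$
*has $2m$ until subformulas. Every way of writing it as a Boolean combination of invariant sets and tail sets uses at least $m$ tail sets.*

**Proof.** Let $b_0$ be the state with all variables false, and let $b_j$ be the state in which only $a_j$ is true. For $I\subseteq\{1,\dots,m\}$, obtain $z_I$ from $(b_0b_1\cdots b_m)^\omega$ by doubling every $b_j$ with $j\in I$.

With fewer than $m$ tail sets, some $z_I$ and $z_{I'}$ with $I\neq I'$ lie in the same ones. Say $j\in I\setminus I'$, and put the state in which only $p_j$ is true in front of both. The resulting sequences are $\sim$-equivalent and lie in the same tail sets, but only the first satisfies the formula. ∎

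## 5 Fairness Beyond Stuttering and LTL

The proof of Theorem 1 uses the shortest form $\natural s$ of a sequence and the syntax of $F$. In this section we give up each of these in turn.

### 5.1 Threads

Let $L$ be an ω-regular set. Put sequences $z$ and $z'$ in the same *class* if $xz\in L\Leftrightarrow xz'\in L$ for all words $x$, and write $[z]$ for the class of $z$. In a Büchi automaton for $L$, the set of states from which $z$ is accepted determines $[z]$. So there are finitely many classes, and they are effectively ω-regular. Each lies inside $L$ or outside it. Words act on classes by $u\cdot[z]=[uz]$, and on tuples of classes componentwise.

A *thread* of $s$ is a sequence of classes $c_0,c_1,\dots$ with $c_i=s_i\cdot c_{i+1}$ for all $i$. The *true thread* is $[s^0],[s^1],\dots$. Two threads that differ at one position differ at all later ones. Hence $s$ has finitely many threads, and they are pairwise distinct from some position on. Dropping the first entry is a bijection from the threads of $as$ to those of $s$.

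Suppose that we can order the threads of every sequence in a way that this bijection preserves. Define

- $\mathcal T_j$, the set of sequences whose true thread comes $j$th;
- $\mathcal P_j$, the set of sequences that have a $j$th thread whose first class lies inside $L$.

Then the $\mathcal T_j$ are tail sets that partition the sequences, and
$$L=\bigcup_j(\mathcal T_j\cap\mathcal P_j).\tag{3}$$
Our task is to choose an order that makes the $\mathcal P_j$ invariant and all these sets definable.

### 5.2 Arbitrary Rewriting Rules

Let $R$ be any set of pairs of nonempty words. Call $L$ *$R$-closed* if $xuz\in L\Leftrightarrow xvz\in L$ for all $(u,v)\in R$, words $x$ and sequences $z$.

A congruence on nonempty words *saturates* $L$ if
$$u_0u_1\cdots\in L\ \Leftrightarrow\ v_0v_1\cdots\in L$$
whenever $u_i$ is congruent to $v_i$ for all $i$. Call $L$ *$R$-invariant* if the congruence generated by $R$ saturates it.

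The rules $(a,aa)$ give back Definitions 1 and 2. The rules $(ab,ba)$, for independent actions $a$ and $b$, give closure under one commutation and under infinitely many.

A congruence is *aperiodic* if, for some $m$, it identifies $u^m$ with $u^{m+1}$ for every $u$. We use the classical theorem that a set of sequences is LTL-definable if and only if some aperiodic congruence of finite index saturates it (see [5]).

**Theorem 2.** *For every $R$, an LTL formula is $R$-closed if and only if it is equivalent to a Boolean combination of $R$-invariant LTL formulas and fairness formulas.*

**Proof.** Such combinations are clearly $R$-closed. Conversely, let $L$ be LTL-definable and $R$-closed. Let $\cong$ be an aperiodic congruence of finite index that saturates $L$. Write $u\equiv v$ if $u$ and $v$ act identically on classes. This congruence has finite index and contains $R$. It also contains $\cong$, so it is aperiodic.

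For each $r$, form a graph whose vertices are the $r$-tuples of distinct classes, with an edge $\bar c\xrightarrow{a}\bar d$ when $\bar c=a\cdot\bar d$. Permutations of the $r$ coordinates act on this graph and on its strongly connected components. Choose one representative from each orbit of components.

Suppose that $s$ has $r$ threads. Each ordering of them traces a path in the graph, from some position on. The path eventually stays in one component, which we call the *limit* of the ordering. Permuting the ordering permutes its limit in the same way.

No permutation $\pi\ne\mathrm{id}$ fixes a limit $D$. Otherwise, for $\bar c\in D$, there is a path from $\pi\bar c$ to $\bar c$. Its label $u$ satisfies $u\cdot\bar c=\pi\bar c$, and so $u^m\cdot\bar c=\pi^m\bar c$ for all $m$. Aperiodicity gives $\pi^m\bar c=\pi^{m+1}\bar c$ for some $m$. Since the entries of $\bar c$ are distinct, $\pi=\mathrm{id}$.

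Thus exactly one ordering has a representative as its limit, and we choose that ordering. Dropping the first state does not affect limits, so (3) holds.

Now let $s=u_0u_1\cdots$ and $t=v_0v_1\cdots$, with $u_i\equiv v_i$ for all $i$. A thread is determined by its entries at the boundaries between factors, and the possible sequences of boundary entries are the same for $s$ and $t$. This gives a bijection between their threads. It preserves first entries and limits, and hence the chosen order. So $\equiv$ saturates $\mathcal P_j$, which is therefore LTL-definable and $R$-invariant.

If moreover $u_i\cong v_i$ for all $i$, then the suffixes of $s$ and $t$ at corresponding boundaries have the same class. The bijection then matches the true threads. So $\cong$ saturates $\mathcal T_j$, which is therefore LTL-definable. Being a tail set, it is defined by a fairness formula. ∎

### 5.3 ω-Regular Properties

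We return to stuttering. Without aperiodicity the decomposition can fail. For distinct states $a$ and $b$, let
$$L_0=(a^+b^+a^+b^+)^*\,(aabab)^\omega .$$
Number the maximal blocks of equal states from $0$. Then $L_0$ consists of the sequences $\sim(ab)^\omega$ in which, with finitely many exceptions, the blocks numbered $0$ modulo $4$ have length two and the others have length one. So $L_0$ is closed.

It contains $z=(aabab)^\omega$ but not $abz$. These two sequences are $\sim$-equivalent and share a suffix, so no Boolean combination of invariant sets and tail sets separates them. The next theorem shows that this is the only obstacle.

For an ω-regular set $L$, put
$$X(s)=\{[t]:t\sim s\},\qquad \rho=\max_s|X(s)|.$$

**Theorem 3.** *For an ω-regular set $L$, the following are equivalent:*

*(a) $L$ is a Boolean combination of ω-regular invariant sets and ω-regular tail sets.*

*(b) Any two $\sim$-equivalent sequences with a common suffix are both in $L$ or both outside $L$.*

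*These conditions are decidable from a Büchi automaton for $L$. When they hold, the least number of tail sets in (a) is $\lceil\log_2\rho\rceil$.*

**Proof.** Clearly (a) implies (b), and (b) implies that $L$ is closed. Closure means that $aa\cdot c=a\cdot c$ for all states $a$ and classes $c$, which is decidable. Assume from now on that $L$ is closed.

*Restricting the threads.* We have $X(as)=a\cdot X(s)$. Indeed, $t\sim s$ implies $at\sim as$. Conversely, a finite change in the length of the first block turns any sequence $\sim as$ into one of the form $at$ with $t\sim s$, and this does not change its class.

In this proof we use only threads with $c_i\in X(s^i)$ for all $i$. The true thread is among them. The numbers $|X(s^i)|$ are nondecreasing, so they stabilize at some $r\le\rho$. From then on, $s_i$ maps $X(s^{i+1})$ bijectively onto $X(s^i)$. Hence there are exactly $r$ such threads, and at late positions they enumerate $X(s^i)$.

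*A finite graph.* For each class $c$, the set $\{s:c\in X(s)\}$ is effectively ω-regular, being the image of $c$ under a finite nondeterministic transducer. Carton and Michel [4] proved that every ω-regular set is accepted by an effectively constructible Büchi automaton in which each sequence labels exactly one *final* path. A final path may start in any state and must visit accepting states infinitely often.

Take the product of these automata over all $c$, retaining one accepting set per factor. Each sequence $s$ labels exactly one path that visits every accepting set infinitely often. The first vertex $e$ of this final path determines $X(s)$, which we denote by $X_e$.

Form a graph on the pairs $(e,\bar c)$, where $\bar c$ enumerates $X_e$ without repetition. It has an edge $(e,\bar c)\xrightarrow{a}(e',\bar d)$ when $e\xrightarrow{a}e'$, the tuples have equal length, and $\bar c=a\cdot\bar d$. Call a strongly connected component *live* if it contains a cycle that meets every accepting set. Consider the decidable condition:

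> $(*)$ No nontrivial permutation of coordinates fixes a live component.

We show that (b) implies $(*)$, and that $(*)$ implies (a). This proves both the equivalence and its decidability.

*(b) implies $(*)$.* Suppose that $\pi$ fixes a live component. Then that component has a path from some $(e,\bar c)$ to $(e,\pi\bar c)$ that meets every accepting set and has a nonempty label $u$. Repeating its projection gives the final path of $u^\omega$, so $X_e=X(u^\omega)$.

Every class in $X_e$ is therefore $[z]$ for some $z\sim u^\omega$, and then $uz\sim z$. For every word $x$, condition (b) applies to $xuz$ and $xz$. Hence $u\cdot[z]=[z]$. It follows that $\bar c=u\cdot\pi\bar c=\pi\bar c$, so $\pi=\mathrm{id}$.

*$(*)$ implies (a).* An ordering of the threads of $s$, together with the final path of $s$, eventually traces a path inside one live component. By $(*)$, we can single out one ordering by choosing representatives of orbits, as in Theorem 2. Dropping the first state preserves this order.

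The order may depend on the repetitions in $s$, so we use it only for sequences of the form $\natural s$ and transfer it to the others. If $i$ is not kept, every class in $X(s^{i+1})$ contains a sequence starting with $s_i$, so every thread has $c_i=c_{i+1}$. Deleting these positions is thus a bijection from the threads of $s$ to those of $\natural s$, and it preserves first entries. Order the threads of $s$ through this bijection. Since $\natural(as)$ is either $\natural s$ or $a\,\natural s$, dropping the first state still preserves the order.

We obtain (3) with $j\le\rho$, and each $\mathcal P_j$ depends only on $\natural s$. The kept positions, the final path of $\natural s$, the threads, the true thread and the limit components can all be described in monadic second-order logic over $s$. By Büchi's theorem [3], the sets $\mathcal P_j$ and $\mathcal T_j$ are ω-regular.

*Counting.* Encoding the index $j$ in binary reduces the number of tail sets to $\lceil\log_2\rho\rceil$. Conversely, suppose that $m$ tail sets suffice. If $t\sim t'$ lie in the same ones, then so do $xt\sim xt'$ for every word $x$, and hence $[t]=[t']$. Thus $\rho\le2^m$. ∎

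## 6 Discussion and Related Work

The closest result is that of Peled and Wilke [14], whose translation was refined by Etessami [8]. Both assume invariance. Their translation corresponds to taking every $T_j$ to be false in $F^*$. Theorem 1 covers a strictly larger class of formulas, and its new ingredient is the choice of the $T_j$. The valuations in its proof come from the standard tableau [17]. Esparza, Křetínský and Sickert [7] also strengthen or weaken temporal operators according to limit behaviour, in order to build automata.

The gap between finitely and infinitely many rewritings is well known in the theory of infinite traces [6]. Peled, Wilke and Wolper [15] give algorithms for checking closure under the infinite versions. Algebraically, the gap lies between the congruence $\equiv$ of Section 5.2 and Arnold's congruence [2]. Maler and Staiger [11] compare the two and give conditions under which they coincide. Theorem 2 describes the case in which they differ: for LTL properties, tail sets account for the whole difference. The ω-regular tail sets themselves are characterized in [1]. We have not found the decompositions of Theorems 1–3 in the literature.

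Preugschat and Wilke [16] characterize next-free definability within LTL by two conditions on Carton–Michel automata, one on the classes of Section 5.1 and one on loops. Definition 1 corresponds to the first condition alone. Paviot-Adet et al. [13] weaken invariance differently, by allowing repetitions only to be added or only to be removed. The use of periodic sequences in Theorem 3 follows the pattern of Livšic's theorem on cocycles [10].

## 7 Summary and Conclusion

Closure under one repetition at a time admits exactly one kind of LTL property beyond the next-free ones, namely fairness. The two kinds can be separated syntactically at quadratic cost, and one axiom completes the rules of Păun and Chechik. The separation holds in LTL for every set of rewriting rules on nonempty words. For stuttering and ω-regular properties, it holds exactly under the decidable criterion of Theorem 3.

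Our size bound counts shared subformulas once; written out as a tree, $F^*$ may be much longer. We do not know whether the quadratic bound is optimal, or whether Theorem 2 has a polynomial version for commutation.
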